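\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{Sharp concentration of logit dynamics around\\ traffic equilibria with smooth costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $N$ drivers who revise their routes by the logit rule with noise level $\gamma$. For non-decreasing link costs with Lipschitz derivatives we bound the Euclidean distance from the route shares to the stochastic equilibrium. The bound is non-asymptotic and depends on the network through one number $K$, which measures the slope and curvature of the cost of a route in units of $\gamma$. If $K^2/N\to0$ and $\sigma$ is fixed, then after $\frac12\ln N+5\ln K+\ln\ln N$ revisions per driver, from any initial state, the distance is at most $(1+\sqrt{\ln\sigma^{-1}}+o(1))/\sqrt N$ with probability $1-\sigma$. The two constants in this radius, the coefficient $\frac12$ and the exponent in $K^2$ are optimal. For costs that are only Lipschitz we find the worst-case order of the distance, which is larger.
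\end{abstract}

\section{Introduction}

Traffic equilibrium has been described as the minimum of a convex potential since the work of Beckmann, McGuire and Winsten \cite{BMW}. Adding an entropy term gives the stochastic equilibrium $x^*$ \cite{Fisk}. This point has an evolutionary explanation: it is where a large population settles when drivers revise their routes by the logit rule \cite{Blume,Hazelton,Sandholm}. Gasnikova, Gasnikov, Kholodov and Zukhba \cite[Theorem~2.1]{GGKZ} proposed a quantitative version. For $N$ drivers with revision rate $\lambda$ and $\sigma\in(0,\frac12)$, it asserts that the route flows $x(t)$ satisfy
\begin{equation}\label{eq:old}
\mathbb P\left(\Big\|\frac{x(t)}N-x^*\Big\|_2\le\frac{2\sqrt2+4\sqrt{\ln\sigma^{-1}}}{\sqrt N}\right)\ge1-\sigma
\end{equation}
once $\lambda t/\ln N$ exceeds an unspecified constant that depends on $x(0)$. Their argument uses Cheeger's inequality, and its isoperimetric step is only sketched.

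In this paper we find the optimal constants in \eqref{eq:old}, the optimal coefficient of $\ln N$, and the number of drivers needed for such an estimate to hold.

The main result is Theorem~\ref{th:main}. It concerns non-decreasing costs with Lipschitz derivatives and populations $N\ge C_0K^2\ln(2/\sigma)$, where $K$ is defined in \eqref{eq:K}. The numerator in \eqref{eq:old} becomes $1+\sqrt{\ln\sigma^{-1}}$, with remainders that do not depend on the initial state, on the numbers of links, routes and origin-destination pairs, or on the smallest equilibrium flow. For one fixed game with such costs and large $N$, the time $\lambda^{-1}(\frac12\ln N+O(1))$ suffices for all $\sigma$ at once (Corollary~\ref{cor:fixed}). A second result, Theorem~\ref{th:lip}, treats Lipschitz costs and every $N$. Its estimate of the route costs also covers best response. The examples in Section~\ref{sec:ex} give the matching lower bounds. They also show that some restrictions are unavoidable: \eqref{eq:old} is false in general, both for piecewise affine costs and for affine costs with $\gamma\sqrt N$ small.

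The closest earlier result is due to Barbour, Brightwell and Luczak \cite{BBL}. For a fixed smooth density dependent chain with a linearly stable equilibrium they prove total variation cutoff at a time of order $\ln N$, determined by the mean dynamics. They also bound the tails of the (quasi-)equilibrium law, with a prefactor proportional to the dimension and with constants that depend on the model. Gaussian limits \cite{EK,DN}, large deviations \cite{SS,QS} and $O(1/N)$ bounds for the mean square error and the bias \cite{Ying,Gast} are likewise known for a fixed model. So for a fixed smooth game the time scale and the order $N^{-1/2}$ are not new. What we add is a bound with optimal constants that is uniform over networks and over noise levels down to order $N^{-1/2}$. As in \cite{GGKZ}, $T_{mix}$ will mean the time needed to concentrate around $x^*$. We make no claim about total variation mixing, which Kleer \cite{Kleer} studies for a modified chain on extension-parallel networks.

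Several ideas in the proof are borrowed. Convexity is known to give particle approximations and bounds uniform in $N$ for mean-field Langevin diffusions \cite{CRW,Nit,Wang}. Our drift estimate is a variant of the Frank--Wolfe one-step inequality \cite{FW} and of the Lyapunov arguments in \cite{HS}. Comparison with a linearized process goes back to Kurtz (see \cite{EK}). Here this comparison is made in a $\chi^2$ norm, in which monotone congestion has the favourable sign.

\section{Traffic assignment. Model and main theorem}\label{sec:main}

The setting is that of \cite{GGKZ}. A directed network has link set $E$, and parallel links are allowed. Each origin-destination pair $w\in OD$ has a finite set of routes $P_w$ and $d_w\ge1$ drivers. Put $P=\bigcup_wP_w$, $N=\sum_wd_w$ and $a_w=d_w/N$. If $x_p$ drivers use route $p$, then the vector of shares $c=x/N$ lies in
\[
X=\Big\{c\in\R_+^P:\ \sum_{p\in P_w}c_p=a_w,\ w\in OD\Big\}.
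\]
The link shares are $\Theta c$, where $\Theta$ is the link-route incidence matrix.

\medskip\noindent\textbf{Beckmann model.}
Link $e$ has a continuous non-decreasing cost $\tau_e:[0,1]\to\R$, regarded as a function of its share (this is $\tilde\tau_e$ in \cite{GGKZ}). The route costs, the potential and the equilibrium are
\[
T_p(c)=\sum_{e\in p}\tau_e((\Theta c)_e),\qquad
\Psi(c)=\sum_{e\in E}\int_0^{(\Theta c)_e}\!\tau_e(z)\,dz,\qquad
x^*\in\argmin_{c\in X}\Big\{\Psi(c)+\gamma\sum_pc_p\ln c_p\Big\}.
\]
For Lipschitz costs, $L>0$ denotes any upper bound on $\max_p\sum_{e\in p}\Lip\tau_e$. We call the costs \emph{smooth} if their derivatives are Lipschitz. Polynomial costs, such as the usual BPR functions, are smooth. For smooth costs and $\gamma>0$ put
\begin{equation}\label{eq:K}
K=1+\frac1\gamma\max_{p\in P}\sum_{e\in p}\big(\Lip\tau_e+\Lip\tau_e'\big).
\end{equation}

\medskip\noindent\textbf{Population dynamics.}
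The drivers have independent Poisson clocks of rate $\lambda$. When the clock of a driver of pair $w$ rings, the driver takes route $r\in P_w$ with probability $q_r(c)/a_w$, where
\[
q_r(c)=a_w\frac{\exp(-T_r(c)/\gamma)}{\sum_{p\in P_w}\exp(-T_p(c)/\gamma)}.
\]
For $\gamma>0$ the point $x^*$ is the unique solution of $q(c)=c$. For $\gamma=0$ (best response), $q(c)$ is any point of $X$ supported on the cheapest routes of each pair.

Let $\mathbf 1_p$ be the coordinate vectors, and write $\zeta_{pr}=\mathbf 1_r-\mathbf 1_p$ for routes $p,r$ of the same pair. A linear map $\Phi$ from $\R^P$ to a Euclidean space is \emph{admissible} if $\|\Phi\zeta_{pr}\|_2\le\sqrt2$ for all such $p,r$. The identity is admissible and gives the norm in \eqref{eq:old}. So is each row of $\Theta$, and so is $\Theta/\sqrt n$ if routes have at most $n$ links.

\begin{theorem}\label{th:main}
There are absolute constants $C_0,C$ with the following property. Let the costs be non-decreasing and smooth, let $\gamma>0$ and $\sigma\in(0,1)$, and suppose that $N\ge C_0K^2\ln(2/\sigma)$. Then for every $x(0)$, every $t\ge0$ and every admissible $\Phi$, with probability at least $1-\sigma$,
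\begin{equation}\label{eq:main}
\Big\|\Phi\Big(\frac{x(t)}N-x^*\Big)\Big\|_2\le\frac{1+\sqrt{\ln\sigma^{-1}}}{\sqrt N}+\frac{CK}N\ln\frac N{K^2\sigma}+CK^5\sqrt{1+\lambda t}\;\ee^{-\lambda t}.
\end{equation}
In particular, if $\sigma$ is fixed, $K^2/N\to0$ and
\[
t\ge T_{mix}=\lambda^{-1}\big(\tfrac12\ln N+5\ln K+\ln\ln N\big),
\]
then the right side equals $(1+\sqrt{\ln\sigma^{-1}}+o(1))/\sqrt N$.
\end{theorem}

\noindent\textbf{Preparation for the proof.}
Rescale time and costs so that $\lambda=1$ and $\gamma\in\{0,1\}$. Below, $C$ is an absolute constant that may change from line to line. For matrices, $\|\cdot\|$ is the operator norm. The process $c_t=x(t)/N$ jumps by $\zeta_{pr}/N$ at rate $Nc_pq_r/a_w$. These rates, including those with $p=r$, sum to $N$. Let $\cL$ be the generator and $q_t=q(c_t)$. Then
\[
dc_t=(q_t-c_t)\,dt+dM_t,
\]
where the martingale $M$ has predictable covariance $N^{-1}\Gamma(c_t,q_t)\,dt$, with
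\[
\Gamma(c,q)=\sum_w\sum_{p,r\in P_w}\frac{c_pq_r}{a_w}\,\zeta_{pr}\zeta_{pr}^\top.
\]
Put $\Sigma=\frac12\Gamma(x^*,x^*)$, and let $X_0$ be the span of the vectors $\zeta_{pr}$. For admissible $\Phi$,
\begin{equation}\label{eq:Phi}
\|\Phi v\|_2\le\|v\|_1/\sqrt2\quad(v\in X_0),\qquad\tr\Phi\Sigma\Phi^\top\le1,\qquad\|\Phi\Sigma\Phi^\top\|\le\tfrac12.
\end{equation}
Indeed, $v$ is a non-negative combination of the $\zeta_{pr}$ with total weight $\|v\|_1/2$. The trace bound is immediate. The last bound holds because a random variable confined to an interval of length $\sqrt2$ has variance at most $\frac12$.

Define
\[
\delta=c-x^*,\qquad\theta(v)=T(x^*+v)-T(x^*),\qquad\theta=\theta(\delta),
\]
\[
D=\Psi(c)-\Psi(x^*)-\ip{T(x^*)}{\delta},\qquad J=\ip{\theta}{x^*-q}.
\]
For a non-decreasing Lipschitz function $\tau$, the square $(\tau(z')-\tau(z))^2$ is at most $\Lip\tau\cdot(\tau(z')-\tau(z))(z'-z)$ and at most $2\Lip\tau\int_z^{z'}(\tau(y)-\tau(z))\,dy$. The Cauchy--Schwarz inequality along a route therefore gives
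\begin{equation}\label{eq:mono}
\|\theta(v)-\theta(v')\|_\infty^2\le L\ip{\theta(v)-\theta(v')}{v-v'},\qquad\|\theta\|_\infty^2\le2LD.
\end{equation}
By convexity, $0\le D\le\ip\theta\delta$. Also $\|\theta\|_\infty\le L$, and $D\le L$ because $(\Theta\delta)_e^2\le(\Theta c)_e+(\Theta x^*)_e$.

If $\gamma=0$, then $J=\ip{T(c)}{x^*-q}+\ip{T(x^*)}{q-x^*}\ge0$. If $\gamma=1$, then $\ln(q_p/x_p^*)+\theta_p$ is constant on each $P_w$. In terms of the Kullback--Leibler divergence this gives
\[
J=\KL(q|x^*)+\KL(x^*|q)\ge H(q)^2,\qquad\text{where }H(y)^2=\sum_p\big(\sqrt{y_p}-\sqrt{x_p^*}\big)^2.
\]

\begin{lemma}\label{l:drift}
Let the costs be Lipschitz and let $0<\beta\le N/(16L)$. Then
\begin{equation}\label{eq:drift}
\cL D\le-J-D+\frac LN,\qquad
\cL\ee^{\beta D}\le\beta\ee^{\beta D}\Big(-J-\Big(1-\frac{8\beta L}N\Big)D+\frac{2L}N\Big).
\end{equation}
For $t\ge0$ and $\ell>0$, with probability at least $1-\ee^{-\ell}$,
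\begin{equation}\label{eq:hp}
\sup_{t\le s\le t+1}D_s+\int_0^t\ee^{-(t-s)}J_s\,ds\le L\Big(2\ee^{-t}+\frac{6+16\ell}N\Big).
\end{equation}
\end{lemma}

\begin{proof}
A jump $\Delta D$ equals $\ip\theta{\zeta_{pr}}/N$ plus a term in $[0,L/N^2]$. Hence
\[
\cL D\le\ip\theta{q-c}+L/N=-J-\ip\theta\delta+L/N.
\]
We have $|\beta\Delta D|\le3\beta L/N\le1$, and \eqref{eq:mono} gives $N^2(\Delta D)^2\le8L\ip\theta\delta+2L^2/N^2$. Now \eqref{eq:drift} follows from $\ip\theta\delta\ge D$ and from $\ee^z-1\le z+z^2$ for $|z|\le1$.

Let $k_s=\min\{1,2/(1+\ee^{t-s})\}$ and $\beta_s=Nk_s/(16L)$. Since $k'\le k(1-k/2)$, by \eqref{eq:drift} the process
\[
\exp\Big(\beta_sD_s+\int_0^s\beta_z(J_z-2L/N)\,dz\Big)
\]
is a supermartingale. By the maximal inequality, with probability at least $1-\ee^{-\ell}$, for all $s$,
\[
k_sD_s+\int_0^sk_zJ_z\,dz\le k_0D_0+\frac{2L}N\int_0^sk_z\,dz+\frac{16L\ell}N.
\]
Finally, $\ee^{s-t}\le k_s\le2\ee^{s-t}$ for $s\le t$, and $k_s=1$ for $s\ge t$.
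\end{proof}

We use Bernstein's inequality in the following form \cite[Lemma~2.1]{vdG}. Suppose that a real martingale starts at $0$, has jumps bounded by $h$ in absolute value, and has predictable variation at most $\nu$. Then it exceeds $\sqrt{2\nu\ell}+2h\ell$ with probability at most $\ee^{-\ell}$. Dimension-free bounds for vector martingales are classical \cite{Pinelis}. We need one that separates the trace from the operator norm.

\begin{lemma}\label{l:mart}
Let $G_s$, $0\le s\le t$, be deterministic piecewise continuous matrices with $\|G_s\zeta_{pr}\|_2\le b\,\ee^{-(t-s)/2}$, where $b\ge1$. Put $Y_s=\int_0^sG_z\,dM_z$ and $Q_s=G_s\Gamma(c_s,q_s)G_s^\top$. For $\alpha\ge1$ and $\beta,\ell>0$, the probability that
\[
\int_0^t\tr Q_s\,ds\le\alpha^2,\qquad\int_0^t\|Q_s\|\,ds\le\beta^2,\qquad
\|Y_t\|_2>\frac{\alpha+\beta\sqrt{2\ell}}{\sqrt N}+\frac{4b^2(1+\ell)}N
\]
all hold is at most $\ee^{-\ell}$.
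\end{lemma}

\begin{proof}
Stop at the first time when one of the two running integrals exceeds its bound. By continuity both bounds hold up to that time. The stopped process
\[
U_s=\|Y_s\|_2^2+\frac1N\Big(\alpha^2-\int_0^s\tr Q_z\,dz\Big)\ge\|Y_s\|_2^2
\]
is a martingale of finite variation with $U_0=\alpha^2/N$. Let $\varphi(y)=\sqrt y$ for $y\ge U_0$, and continue $\varphi$ by its tangent line below $U_0$. Then $\varphi$ is concave and $\varphi(y)\ge\sqrt y$, so
\[
\|Y_t\|_2\le\varphi(U_t)\le\frac\alpha{\sqrt N}+\int_0^t\varphi'(U_{s-})\,dU_s.
\]
The last integral is the compensated sum of the jumps $\ip{n_s}{\Delta Y_s}+\varphi'(U_{s-})\|\Delta Y_s\|_2^2$. Here $n_s=2\varphi'(U_{s-})Y_{s-}$ is predictable and has norm at most $1$, and the second term is at most $b^2\ee^{-(t-s)}/(2N^{3/2})$. So the jumps are bounded by $3b^2/(2N)$. By Minkowski's inequality, the square root of the predictable variation is at most $\beta/\sqrt N+b^2/(2\sqrt2N)$. Apply Bernstein's inequality.
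\end{proof}

Put $\hat c_t=\ee^{-t}c_0+\int_0^t\ee^{-(t-s)}q_s\,ds\in X$, so that $c_t-\hat c_t=\int_0^t\ee^{-(t-s)}dM_s$. For $\gamma=1$, admissible $\Phi$ and $m\ge1$,
\begin{equation}\label{eq:crude}
\|\Phi(c_t-\hat c_t)\|_{L^m}\le C\sqrt{m/N},\qquad H(\hat c_t)^2\le2\ee^{-t}+\int_0^t\ee^{-(t-s)}J_s\,ds.
\end{equation}
For $m\le N$ the first bound follows by integrating the tail in Lemma~\ref{l:mart}, with $b=\sqrt2$ and $\alpha=\beta=1$. For $m>N$ it follows from \eqref{eq:Phi}. The second bound is the convexity of $H^2$.

The next lemma produces the leading term of \eqref{eq:main}. In it and in Lemma~\ref{l:growth} we take $\gamma=1$, $L=K$ and $t\ge t_0:=2\ln K$.

\begin{lemma}\label{l:noise}
Let $F_s$, $s\ge0$, be deterministic continuous matrices such that
\[
\|F_s\zeta_{pr}\|_2^2\le8K(1+s),\qquad
2\int_0^\infty\!\ee^{-2s}\tr F_s\Sigma F_s^\top ds\le1,\qquad
2\int_0^\infty\!\ee^{-2s}\|F_s\Sigma F_s^\top\|\,ds\le\tfrac12.
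\]
For $m\ge1$ and $0<\ell\le m$, with probability at least $1-\ee^{-\ell}-2\ee^{-m}$,
\[
\Big\|\int_{t_0}^t\ee^{-(t-s)}F_{t-s}\,dM_s\Big\|_2\le\frac{1+\sqrt\ell}{\sqrt N}+CK\Big(\frac mN+\ee^{-t}\Big).
\]
\end{lemma}

\begin{proof}
Write $F=F_{t-s}$ and $h_s^2=8K(1+t-s)$. Let $n_s(c,q)$ be either the trace or the operator norm of $F\Gamma(c,q)F^\top$, and put $\nu=1$ or $\nu=\frac12$ accordingly. Then $\sqrt{n_s(c,q)}$ is the Frobenius or the operator norm of the matrix with columns $\sqrt{c_pq_r/a_w}\,F\zeta_{pr}$. By the triangle inequality,
\[
\sqrt{n_s(c_s,q_s)}\le\sqrt{n_s(c_s,x^*)}+h_sH(q_s),\qquad
\sqrt{n_s(\hat c_s,x^*)}\le\sqrt{n_s(x^*,x^*)}+h_sH(\hat c_s).
\]
Moreover $n_s(c_s,x^*)\le n_s(\hat c_s,x^*)+\xi_s$, where $\xi_s$ is the absolute value of the trace of $F\Gamma(c_s-\hat c_s,x^*)F^\top$ plus its Frobenius norm. The deterministic linear map $v\mapsto F\Gamma(v,x^*)F^\top$ and its trace have columns of norm at most $h_s^2$. They become admissible after division by $2h_s^2$, so \eqref{eq:crude} gives $\|\xi_s\|_{L^m}\le Ch_s^2\sqrt{m/N}$. Set
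\[
I_1^2=\int_0^t\ee^{-2(t-s)}h_s^2\big(H(q_s)^2+H(\hat c_s)^2\big)ds,\qquad I_2=\int_0^t\ee^{-2(t-s)}\xi_s\,ds.
\]
By Minkowski's inequality,
\[
\Big(\int_0^t\ee^{-2(t-s)}n_s(c_s,q_s)\,ds\Big)^{1/2}\le\big((\sqrt\nu+I_1)^2+I_2\big)^{1/2}+I_1\le\sqrt\nu+2I_1+I_2.
\]
By \eqref{eq:crude} and Fubini's theorem, $I_1^2\le CK(\ee^{-t}+\int_0^t\ee^{-(t-s)}J_s\,ds)$. Also $\|I_2\|_{L^m}\le CK\sqrt{m/N}$. By \eqref{eq:hp} and Markov's inequality, outside an event of probability $2\ee^{-m}$,
\[
2I_1+I_2\le\eta:=CK\big(\ee^{-t/2}+\sqrt{m/N}\big).
\]
Apply Lemma~\ref{l:mart} with $b^2=8K$, $\alpha=1+\eta$ and $\beta=2^{-1/2}+\eta$, and note that $\eta\sqrt{m/N}\le CK(\ee^{-t}+m/N)$.
\end{proof}

The last lemma controls the periods during which the route costs are far from equilibrium.

\begin{lemma}\label{l:growth}
Let $m\ge1$, $\varepsilon=K^2m/N\le2^{-8}$ and $W=\ee^{KD}$. With probability at least $1-2\ee^{-m}$, for all $s\in[t_0,t]$,
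\[
W_s\le C(1+t-s)^{32\varepsilon},\qquad K\int_s^tJ_zW_z\,dz\le C+C\sqrt\varepsilon\,(t-s).
\]
\end{lemma}

\begin{proof}
For integers $n\ge1$ put $s_n=\max\{t_0,t-n\}$ and $\ell_n=m+2\ln(n+1)$. Then $\sum_n\ee^{-\ell_n}\le\ee^{-m}$. Apply \eqref{eq:hp} at each time $s_n$ with $\ell=\ell_n$. Outside an event of probability $\ee^{-m}$ we get
\begin{equation}\label{eq:W}
W_s\le\ee^3(n+1)^{32\varepsilon}\qquad\text{for all }n\text{ and all }s\in[s_n,t].
\end{equation}
Next, \eqref{eq:drift} with $\beta=K$ gives
\[
\cL W\le-KJW+W(2\varepsilon-KD/2)\le-KJW+3\varepsilon.
\]
Consider the martingale part of $W$ on $[s_n,t]$, stopped when $W$ exceeds $\ee^3(n+1)^{1/8}$. By \eqref{eq:mono} its jumps satisfy, with $W$ and $\theta$ evaluated before the jump,
\[
|\Delta W|\le2WK(2\|\theta\|_\infty+1)/N\le CW^2K/N\le Cn^{1/4}K/N.
\]
Its predictable variation is thus at most $Cn^{3/2}K^2/N$. Since $\ell_n\le Cm\sqrt n$, Bernstein's inequality bounds this martingale by $C\sqrt\varepsilon\,n$ outside an event of probability $\ee^{-\ell_n}$. No stopping occurs when \eqref{eq:W} holds. So with probability at least $1-2\ee^{-m}$ we have \eqref{eq:W} and, for all $n$,
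\[
K\int_{s_n}^tJ_zW_z\,dz\le W_{s_n}+3\varepsilon n+C\sqrt\varepsilon\,n\le C+C\sqrt\varepsilon\,n.
\]
Here we used $(n+1)^{32\varepsilon}\le1+32\varepsilon n$. Take $n=\lfloor t-s\rfloor+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $\gamma=1$ and $L=K$. The left side of \eqref{eq:main} is at most $\sqrt2$, so we may assume $t\ge t_0$. Put
\[
m=\ln\frac N{K^2\sigma},\qquad\ell=\ln\frac1\sigma+\frac{10K^2}N,\qquad\varepsilon=\frac{K^2m}N.
\]
If $C_0$ is large, then $m\ge2$, $\ell\le m$, and $\varepsilon$ is below any prescribed absolute constant. Extend the costs outside $[0,1]$ by their tangent lines. This preserves $K$, and the first inequality in \eqref{eq:mono} then holds for all $v,v'$.

We use the norms $\|v\|_\chi^2=\sum_pv_p^2/x_p^*$ and $\|g\|_*^2=\sum_px_p^*g_p^2$. Let $\bar g$ be obtained from $g$ by subtracting its $x^*$-weighted mean on each $P_w$. Then $(\Sigma g)_p=x_p^*\bar g_p$, and
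\[
\|v\|_1\le\|v\|_\chi,\qquad\|\Sigma g\|_\chi^2=\ip g{\Sigma g},\qquad\ip v{\Sigma g}_\chi=\ip vg\quad(v\in X_0).
\]
Products and squares of vectors are taken coordinatewise.

\smallskip\emph{Step 1: the linearized process.}
The matrix $A=\Theta^\top\diag\big(\tau_e'((\Theta x^*)_e)\big)\Theta$ is positive semidefinite, and its entries are at most $K$. The semigroup $S_s=\exp(-s\Sigma A)$ preserves $X_0$. For $v\in\R^P$ and $v_s=S_sv$,
\[
\frac d{ds}\ip{v_s}{Av_s}=-2\ip{Av_s}{\Sigma Av_s}=-2\|v_s'\|_\chi^2,\qquad\ip v{Av}\le K\|v\|_1^2.
\]
With the Cauchy--Schwarz inequality this yields
\begin{equation}\label{eq:S}
\begin{gathered}
\int_0^\infty\ip{Av_s}{\Sigma Av_s}\,ds\le\frac K2\|v\|_1^2,\qquad\|Av_s\|_\infty\le K\|v\|_1,\\
\|v_s\|_1\le\big(1+\sqrt{Ks/2}\big)\|v\|_1\le\sqrt{2K(1+s)}\,\|v\|_1.
\end{gathered}
\end{equation}
Also $S_s^\top A=AS_s$ and
\[
S_s\Sigma S_s^\top=\Sigma^{1/2}\exp(-2s\Sigma^{1/2}A\Sigma^{1/2})\,\Sigma^{1/2}\preceq\Sigma.
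\]
By \eqref{eq:Phi} and \eqref{eq:S}, Lemma~\ref{l:noise} therefore applies to $F_s=\Phi S_s$ for every admissible $\Phi$, and to $F_s=(2K)^{-1/2}\mathbf 1_p^\top AS_s$ for every route $p$.

For $s\ge t_0$ define the $X_0$-valued process
\[
Z_s=\ee^{-(s-t_0)}S_{s-t_0}\delta_{t_0}+\int_{t_0}^s\ee^{-(s-z)}S_{s-z}\,dM_z.
\]
By \eqref{eq:S} and Lemma~\ref{l:noise}, outside an event of probability $\ee^{-\ell}+2\ee^{-m}$,
\begin{equation}\label{eq:Z}
\|\Phi Z_t\|_2\le\frac{1+\sqrt\ell}{\sqrt N}+\frac{CKm}N+CK^3\sqrt{1+t}\,\ee^{-t}.
\end{equation}
Lemma~\ref{l:noise} holds at every confidence level, so we may also integrate its tail bound. For each of the stochastic integrals $Y$ just considered, taken up to time $s$, this gives
\[
\|Y\|_{L^{2m}}^2\le C\big(m/N+K^2m^2/N^2+K^2\ee^{-2s}\big)\le C\big(m/N+\ee^{-2(s-t_0)}\big).
\]
Adding the initial term of $Z_s$ by means of \eqref{eq:S}, we get for every route $p$ and link $e$
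\begin{equation}\label{eq:res}
\|(AZ_s)_p^2\|_{L^m}+K\|(\Theta Z_s)_e^2\|_{L^m}\le\frac{CKm}N+CK^2(1+s-t_0)\,\ee^{-2(s-t_0)}.
\end{equation}
Put $\rho=\theta(Z)-AZ$ and $\omega=\|(AZ)^2\|_*+\|\rho\|_*$. Taylor's formula gives $|\rho_p|\le\frac12\sum_{e\in p}\Lip\tau_e'\cdot(\Theta Z)_e^2$. Since $m\ge2$ and $\sum_px_p^*=1$, Minkowski's inequality shows that $\|\omega_s\|_{L^m}$ also obeys the bound in \eqref{eq:res}.

\smallskip\emph{Step 2: the remainder of the logit map.}
Let $R=q-x^*+\Sigma\theta$ and $B=\|\theta\|_\infty$. For $z\in[0,1]$ let $q^z\in X$ be the logit response to the costs $T(x^*)+z\theta$. Thus $q^0=x^*$, $q^1=q$ and $\ee^{-2B}x^*_p\le q_p^z\le\ee^{2B}x_p^*$. Denote by $\E_w^z$ and $\Var_w^z$ the mean and the variance on $P_w$ with weights $q^z/a_w$. For $p\in P_w$,
\[
\partial_zq_p^z=-q_p^z(\theta_p-\E_w^z\theta),\qquad
\partial_z^2q_p^z=q_p^z\big((\theta_p-\E_w^z\theta)^2-\Var_w^z\theta\big).
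\]
The first derivative at $z=0$ is $-\Sigma\theta$, and $|\partial_z^2q_p^z|\le3\ee^{4B}x_p^*(\bar\theta_p^2+\E_w^0\bar\theta^2)$. Hence
\[
\|R\|_\chi\le3\ee^{4B}\|\bar\theta^2\|_*,\qquad
J=\int_0^1\sum_wa_w\Var_w^z\theta\,dz\ge\ee^{-2B}\|\bar\theta\|_*^2.
\]
Put $\psi=\theta(\delta)-\theta(Z)$, so that $\theta=AZ+\rho+\psi$. Centre this identity, multiply it by $\bar\theta$, and use $2\bar\theta\cdot\overline{AZ}\le\bar\theta^2+(\overline{AZ})^2$. The result is
\[
\bar\theta^2\le(\overline{AZ})^2+2|\bar\theta|\,(|\bar\rho|+|\bar\psi|).
\]
We bound $\|\bar\theta\bar\rho\|_*$ by $2B\|\rho\|_*$ and $\|\bar\theta\bar\psi\|_*$ by $2\ee^B\sqrt J\,\|\psi\|_\infty$. By \eqref{eq:mono}, $5B\le5\sqrt{2KD}\le KD/2+25$. Therefore
\begin{equation}\label{eq:R}
\|R\|_\chi\le C\ee^{5B}\big(\omega+\sqrt J\,\|\psi\|_\infty\big)\le C\sqrt W\big(\omega+\sqrt J\,\|\psi\|_\infty\big).
\end{equation}

\smallskip\emph{Step 3: comparison.}
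The martingale cancels in $u=\delta-Z\in X_0$. We have $u_{t_0}=0$ and
\[
u'=-u-\Sigma(\psi+\rho)+R.
\]
By \eqref{eq:mono}, $\ip u{\Sigma\psi}_\chi=\ip u\psi\ge\|\psi\|_\infty^2/K$. This term absorbs the occurrence of $\psi$ in \eqref{eq:R}:
\begin{align*}
\frac12\frac d{ds}\|u\|_\chi^2
&\le-\|u\|_\chi^2-\frac{\|\psi\|_\infty^2}K+C\sqrt W\big(\omega+\sqrt J\,\|\psi\|_\infty\big)\|u\|_\chi\\
&\le-(1-CKJW)\|u\|_\chi^2+C\sqrt W\,\omega\,\|u\|_\chi.
\end{align*}
On the event of Lemma~\ref{l:growth}, Gronwall's inequality gives
\[
\|u_t\|_\chi\le C\int_{t_0}^t\ee^{-(1-\kappa)(t-s)}\omega_s\,ds,\qquad\kappa=C_1\sqrt\varepsilon,
\]
where $C_1$ is absolute. Choose $C_0$ so large that $\kappa\le\frac16$. By Step~1 and Markov's inequality, outside a further event of probability $\ee^{-m}$ the right side is at most
\[
CKm/N+CK^2\ee^{-(1-\kappa)(t-t_0)}.
\]
If $t-t_0\ge2\ln(K^3/\varepsilon)$, the second term is at most $C\varepsilon/K=CKm/N$. Otherwise $\ee^{\kappa(t-t_0)}\le K^{6\kappa}\varepsilon^{-2\kappa}\le CK$. In both cases
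\begin{equation}\label{eq:u}
\|\Phi u_t\|_2\le\|u_t\|_\chi\le CKm/N+CK^5\ee^{-t}.
\end{equation}
The exceptional events have total probability at most
\[
\ee^{-\ell}+5\ee^{-m}=\sigma\big(\ee^{-10K^2/N}+5K^2/N\big)\le\sigma.
\]
Since $\sqrt\ell\le\sqrt{\ln\sigma^{-1}}+4K/\sqrt N$, the sum of \eqref{eq:Z} and \eqref{eq:u} gives \eqref{eq:main}. For $t\ge T_{mix}$ the last term of \eqref{eq:main} is at most $C/\sqrt{N\ln N}$. The middle term is $o(N^{-1/2})$ when $\sigma$ is fixed and $K^2/N\to0$.
\end{proof}

For a fixed game the restriction on $\sigma$ can be removed. This gives a statement of the same form as \eqref{eq:old}.

\begin{corollary}\label{cor:fixed}
Fix the network, the shares $a_w$, smooth non-decreasing costs, $\gamma>0$ and $\varepsilon>0$. There are $N_0$ and $b_0$ such that, for all $N\ge N_0$ with integer $Na_w$, all $x(0)$, all $\sigma\in(0,1)$ and all $t\ge\lambda^{-1}(\frac12\ln N+b_0)$,
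\[
\mathbb P\left(\Big\|\frac{x(t)}N-x^*\Big\|_2\le(1+\varepsilon)\frac{1+\sqrt{\ln\sigma^{-1}}}{\sqrt N}\right)\ge1-\sigma.
\]
\end{corollary}

\begin{proof}
Let $\lambda=\gamma=1$. The factor $\sqrt{1+t}$ in \eqref{eq:main} comes only from the bound on $S_{t-t_0}\delta_{t_0}$ in \eqref{eq:Z}. With $\tilde A=A^{1/2}\Sigma A^{1/2}$ we have $\|v_s'\|_\chi^2=\ip{A^{1/2}v}{\tilde A\ee^{-2s\tilde A}A^{1/2}v}$, which decays exponentially. So $S_s$ is bounded, and this factor can be replaced by a constant that depends on the game. Theorem~\ref{th:main} then proves the claim for $\ell:=\ln\sigma^{-1}\le\eta N$, where $\eta=\eta(K,\varepsilon)>0$ is small.

For $\ell>\eta N$ we use the well-known rate function $\Lambda=D+\KL(c|x^*)$ \cite{Sandholm,SS}. By Pinsker's inequality and \eqref{eq:Phi}, $\Lambda\ge\|\delta\|_2^2$. Put $\alpha=1/(1+\varepsilon)$ and
\[
U=\Big(\ee^{ND}\prod_p\frac{x_p!}{(Nx_p^*/\ee)^{x_p}}\Big)^\alpha.
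\]
Stirling's formula gives $\alpha N\Lambda\le\ln U\le\alpha N\Lambda+o(N)$. A jump from $p$ to $r$ multiplies $U$ by at most $\big(\ee^{K/N}q_p(c_r+1/N)/(q_rc_p)\big)^\alpha$. Hence, uniformly in $c$,
\[
\frac{\cL U}{NU}\le\sum_w\frac1{a_w}\Big(\sum_{p\in P_w}c_p^{1-\alpha}q_p^\alpha\Big)\Big(\sum_{r\in P_w}c_r^\alpha q_r^{1-\alpha}\Big)-1+o(1).
\]
The sum over $w$ is continuous on $X$. By H\"older's inequality it is at most $1$, with equality only if $c=q(c)$, that is, at $x^*$. Let $\eta'=\varepsilon\eta/3$. By compactness there is $b>0$ such that, for large $N$, $\cL U\le-bNU$ on $\{\Lambda\ge\eta'\}$. Elsewhere $\cL U\le NU\le N\ee^{2\eta'N}$. Since $\max U\le\ee^{O(N)}$, for large $N$ and $t\ge\frac12\ln N$ we get
\[
\E U_t\le\ee^{-bNt}\max U+(1+1/b)\,\ee^{2\eta'N}\le\ee^{\varepsilon\eta N}\le\ee^{\varepsilon\ell}.
\]
By Markov's inequality, $\Lambda\le(1+\varepsilon)^2\ell/N$ with probability at least $1-\sigma$.
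\end{proof}

Without smoothness, and without any lower bound on $N$ or $\gamma$, the following holds.

\begin{theorem}\label{th:lip}
Let the costs be non-decreasing and Lipschitz, let $\sigma\in(0,1)$ and $t\ge\lambda^{-1}\ln N$, and let $x(0)$ be arbitrary. For every $\gamma\ge0$, with probability at least $1-\sigma$,
\[
\max_{p\in P}\big|T_p(x(t)/N)-T_p(x^*)\big|\le4L\sqrt{\frac{1+2\ln\sigma^{-1}}N}.
\]
For $\gamma>0$ and admissible $\Phi$, with probability at least $1-\sigma$ and with an absolute constant $C$,
\begin{equation}\label{eq:lip}
\Big\|\Phi\Big(\frac{x(t)}N-x^*\Big)\Big\|_2\le C\sqrt{\frac{(1+L/\gamma)\ln(2/\sigma)}N}.
\end{equation}
\end{theorem}

\begin{proof}
The first bound is invariant under rescaling of the costs. It follows from \eqref{eq:hp} and $\|\theta\|_\infty^2\le2LD$. For the second, rescale to $\gamma=1$, which replaces $L$ by $L/\gamma$. We have $\|\Phi\delta_t\|_2\le\|\Phi(c_t-\hat c_t)\|_2+2H(\hat c_t)$. Now use \eqref{eq:crude}, \eqref{eq:hp} and Markov's inequality with $m=\ell=1+\ln(2/\sigma)$.
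\end{proof}

\section{Origin-destination matrices}

The entropy model of the origin-destination matrix is reduced to traffic assignment in \cite[Section~3]{GGKZ}. One adds an artificial source and an artificial sink, joined to the origins and destinations by links with prescribed constant costs. A route then specifies an origin $i$, a destination $j$ and a trip between them. The matrix of trip shares is $\Phi c$, where $\Phi$ adds up the routes with the same $(i,j)$. The columns of $\Phi$ are coordinate vectors, so $\Phi$ is admissible.

Thus \eqref{eq:main} bounds the Frobenius distance from this matrix to its equilibrium value $\Phi x^*$, for any number of zones. If the travel costs between zones are constant, then $K=1$. If they come from a road network with smooth non-decreasing costs, then $K$ is the parameter of that network. In the latter case zones and routes are revised together, with one noise level. We do not treat the two-time-scale dynamics of \cite[Section~4]{GGKZ}.

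\section{Examples and lower bounds}\label{sec:ex}

For $\gamma>0$ the chain is irreducible, so an estimate valid for all large $t$ also holds for the stationary law. We keep the notation $\delta=x/N-x^*$.

\begin{proposition}\label{pr:ex}
\leavevmode
\begin{enumerate}
\item[(a)] Fix a game with Lipschitz costs and $\gamma>0$ in which $\Theta v=0$ for some non-zero $v\in X_0$. Two pairs of parallel links in series are an example. There are $b,b'>0$ and initial states such that, for all $N$ and $t$,
\[
\mathbb P\big(\|\delta_t\|_2\ge b\,\ee^{-\lambda t}-b'/\sqrt N\big)\ge\tfrac12.
\]
\item[(b)] For $n$ parallel links with equal constant costs, the stationary law of $N\|\delta\|_2^2$ tends to that of $\chi^2_{n-1}/n$ as $N\to\infty$.
\item[(c)] There are a game with affine costs and $K=1+1/\gamma$, and an absolute constant $C$, such that for even $N$ and $1/N\le\gamma\le1$ the stationary law satisfies
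\[
\|\E\delta\|_2\ge\frac1{C\gamma N},\qquad\mathbb P\Big(\|\delta\|_2\ge\frac1{C\gamma N}-\frac C{\sqrt N}\Big)\ge\frac1C.
\]
\item[(d)] For every $n\ge1$ there is a game with piecewise affine costs, $\gamma=1$ and $L=n$, whose stationary law satisfies $\liminf_{N\to\infty}\sqrt N\,\|\E\delta\|_2\ge\sqrt n/96$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $\lambda=\gamma=1$. Put $g_p=v_p/x_p^*$ and $h_p=\ln(q_p/x_p^*)$. The assumptions on $v$ give $\ip vh=0$, so
\[
|\ip g{q-x^*}|=\Big|\sum_pv_p(\ee^{h_p}-1-h_p)\Big|\le\|g\|_\infty\KL(x^*|q)\le\|g\|_\infty J.
\]
Scale $v$ so that $x^*+v\in X$, and take $\delta_0=v+O(1/N)$. Then $D_0=O(N^{-2})$, and \eqref{eq:drift} gives $\E\int_0^t\ee^{-(t-s)}J_s\,ds=O(1/N)$. Together with \eqref{eq:crude} this shows that
\[
\E\big|\ip g{\delta_t}-\ee^{-t}\|v\|_\chi^2\big|=O(N^{-1/2})
\]
uniformly in $t$. Apply Markov's inequality.

(b) The stationary law is multinomial with equal probabilities, so this is Pearson's theorem.

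For (c) and (d) we need an identity. Suppose that the share $f$ of a link, with equilibrium value $f^*$, moves by $\pm1/N$ at rates $Nr_\pm$. Let $\xi=k(f-f^*)$ with $0<k\le N$. In the stationary regime $\E c=\E q$, and the equation $\E\cL\cos\xi=0$ reads
\begin{equation}\label{eq:cos}
\tan\Big(\frac k{2N}\Big)\,\E[(r_++r_-)\cos\xi]=\E[(r_--r_+)\sin\xi].
\end{equation}

(c) Take two pairs with $a_1=a_2=\frac12$. Each can use a common link with cost $\tau(z)=z$, joined to its endpoints by free links. The first pair also has one bypass and the second has three, all of cost $\frac38$. Then $f^*=\frac38$ for every $\gamma$. With $k=1/\gamma$, the two pairs choose the common link with probabilities $\phi_1=1/(1+\ee^\xi)$ and $\phi_2=1/(1+3\ee^\xi)$. Let $g$ equal $-\frac32$ and $2$ on their respective routes through this link, and $0$ elsewhere. With $y=\phi_1-\frac12=-\frac12\tanh(\xi/2)$,
\begin{equation}\label{eq:convex}
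\ip g{q-x^*}=\phi_2-\frac14-\frac34y=\frac{3y^2}{4(1-y)}\in\Big[\frac{y^2}2,\frac{3y^2}2\Big].
\end{equation}
Hence $\E\ip g\delta\ge\mu/C$, where $\mu=\E\min\{\xi^2,1\}$.

We have $r_++r_-\le1$ and $|r_+-r_-|=|\frac12(\phi_1+\phi_2)-f|\le2\min\{|\xi|,1\}$. If $|\xi|\le1$, the first pair alone gives $r_++r_-\ge\frac18$. Thus $(r_++r_-)\cos\xi\ge\frac1{16}-2\min\{\xi^2,1\}$ in every state, and \eqref{eq:cos} gives
\[
\tan\Big(\frac1{2\gamma N}\Big)\Big(\frac1{16}-2\mu\Big)\le2\mu.
\]
So $\mu\ge1/(128\gamma N)$, which proves the first claim.

For the second, run the stationary chain up to $t=\ln N$ and put $Y=\int_0^t\ee^{-(t-s)}\ip g{q_s-x^*}\,ds$. Then $Y\ge0$ and $\E Y\ge1/(C\gamma N)$. After rescaling the costs, $y^2\le4J$, so \eqref{eq:convex} and \eqref{eq:hp} give $\|Y\|_{L^2}\le C/(\gamma N)$. By the Paley--Zygmund inequality, $Y\ge\frac12\E Y$ with probability bounded below by an absolute constant. Finally, $\|\ip g{\delta_t}-Y\|_{L^2}\le C/\sqrt N$ by \eqref{eq:crude}, and Chebyshev's inequality completes the argument.

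(d) Take one pair and parallel links $0,1,\dots,n$, with $\tau_0=0$ and $\tau_i(z)=\ln n+n(z-\frac1{2n})_+$ for $i\ge1$. Then $x_0^*=\frac12$, $x_i^*=\frac1{2n}$, $\theta_i=n(\delta_i)_+$ and
\[
q_0=\Big(1+\frac1n\sum_{i\ge1}\ee^{-\theta_i}\Big)^{-1}\ge\frac12,\qquad q_1\le\frac{q_0}n.
\]
Here subscripts denote links. Put $s=\E\delta_0=\E q_0-\frac12$. By symmetry,
\[
s\ge\tfrac14\E(1-\ee^{-\theta_1}),\qquad\E\delta_1=\E(q_1-x_1^*)=-s/n.
\]
By \eqref{eq:mono} and \eqref{eq:drift}, $\E\theta_1^2\le2n^2/N$. Hence $\E\theta_1\le4s+n^2/N$. Using $|z|=2z_+-z$ we obtain
\[
\mu:=\E|\delta_1|+\E|q_1-x_1^*|\le12s/n+2n/N.
\]
Let $N\ge n$, and apply \eqref{eq:cos} to link $1$ with $k=\sqrt{nN}$. Its right side is at most $\mu$. The sum $r_++r_-=q_1(1-c_1)+c_1(1-q_1)$ differs from $\nu=2x_1^*(1-x_1^*)\ge\frac1{2n}$ by at most $|\delta_1|+|q_1-x_1^*|$. If $\mu<1/(8k)$, then
\[
\E[(r_++r_-)\cos\xi]\ge\nu(1-k\mu)-\mu\ge\frac1{4n},
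\]
and \eqref{eq:cos} gives $\mu\ge k/(8nN)=1/(8k)$, a contradiction. So $\mu\ge1/(8k)$, and $s\ge\frac1{96}\sqrt{n/N}-n^2/(6N)$.
\end{proof}

Part (a) shows that the time in Corollary~\ref{cor:fixed} is optimal up to the additive constant whenever the link flows do not determine the route flows. By (b), a universal radius $(b_1+b_2\sqrt{\ln\sigma^{-1}}+o(1))/\sqrt N$ requires $b_2\ge1$ (take $n=2$ and $\sigma\to0$) and $b_1\ge1$ (let $n\to\infty$ and then $\sigma\to1$). By (c), a bias of order $K/N$ does occur, and the scale $N^{-1/2}$ can be lost as soon as $K^2/N\to\infty$. By (d), the factor $\sqrt{L/\gamma}$ in \eqref{eq:lip} is necessary.

Inequality \eqref{eq:old} for all $\sigma\in(0,\frac12)$ would imply $\E\|\delta\|_2\le C/\sqrt N$. So (c) and (d) both contradict it for general continuous, non-negative, non-decreasing costs, and (d) does so for a fixed game and all large $N$.

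\section{Conclusion}

For smooth non-decreasing costs and $N\gg K^2$, logit dynamics brings the route shares within the worst-case error of $N$ independent choices from the equilibrium, whatever the size of the network. This takes $\frac12\ln N+O(\ln K+\ln\ln N)$ revisions per driver. Neither smoothness nor the scale $K^2$ can be dropped. We have not optimized the absolute constants or the power $K^5$. When $K$ lies between $\sqrt N$ and $N$, our results place the worst-case error for smooth costs between the orders $K/N$ and $\sqrt{K/N}$, and we leave its exact order open.

\begin{thebibliography}{99}

\bibitem{BMW} M.~Beckmann, C.~B.~McGuire, C.~B.~Winsten. \emph{Studies in the Economics of Transportation}. Yale University Press, 1956.

\bibitem{Fisk} C.~Fisk. Some developments in equilibrium traffic assignment. \emph{Transportation Research B}, 14, 1980.

\bibitem{Blume} L.~Blume. The statistical mechanics of strategic interaction. \emph{Games and Economic Behavior}, 5, 1993.

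\bibitem{Hazelton} M.~Hazelton. Some remarks on stochastic user equilibrium. \emph{Transportation Research B}, 32, 1998.

\bibitem{Sandholm} W.~H.~Sandholm. \emph{Population Games and Evolutionary Dynamics}. MIT Press, 2010.

\bibitem{GGKZ} E.~Gasnikova, A.~Gasnikov, Y.~Kholodov, A.~Zukhba. An evolutionary view on equilibrium models of transport flows. arXiv:2301.10831, 2023.

\bibitem{BBL} A.~D.~Barbour, G.~Brightwell, M.~Luczak. Convergence to equilibrium for density dependent Markov jump processes. arXiv:2505.12926, 2025.

\bibitem{EK} S.~N.~Ethier, T.~G.~Kurtz. \emph{Markov Processes: Characterization and Convergence}. Wiley, 1986.

\bibitem{DN} G.~A.~Davis, N.~L.~Nihan. Large population approximations of a general stochastic traffic assignment model. \emph{Operations Research}, 41, 1993.

\bibitem{SS} W.~H.~Sandholm, M.~Staudigl. Sample path large deviations for stochastic evolutionary game dynamics. \emph{Mathematics of Operations Research}, 43, 2018.

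\bibitem{QS} T.~Qiao, L.~Sun. Conditional stochastic user equilibrium as a Gibbs distribution: tractable flow laws and exact path-free sampling. arXiv:2611.19565, 2026.

\bibitem{Ying} L.~Ying. On the approximation error of mean-field models. \emph{Stochastic Systems}, 8(2):126--142, 2018.

\bibitem{Gast} N.~Gast. Expected values estimated via mean-field approximation are $1/N$-accurate. \emph{Proc. ACM Meas. Anal. Comput. Syst.}, 1, 2017.

\bibitem{Kleer} P.~Kleer. Sampling from the Gibbs distribution in congestion games. arXiv:2105.12982, 2021.

\bibitem{CRW} F.~Chen, Z.~Ren, S.~Wang. Uniform-in-time propagation of chaos for mean field Langevin dynamics. arXiv:2212.03050, 2022.

\bibitem{Nit} A.~Nitanda. Improved particle approximation error for mean field neural networks. \emph{NeurIPS}, 2024.

\bibitem{Wang} S.~Wang. Uniform log-Sobolev inequalities for mean field particles with flat-convex energy. arXiv:2408.03283, 2024.

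\bibitem{FW} M.~Frank, P.~Wolfe. An algorithm for quadratic programming. \emph{Naval Research Logistics Quarterly}, 3, 1956.

\bibitem{HS} J.~Hofbauer, W.~H.~Sandholm. Evolution in games with randomly disturbed payoffs. \emph{Journal of Economic Theory}, 132, 2007.

\bibitem{vdG} S.~van de Geer. Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. \emph{Annals of Statistics}, 23, 1995.

\bibitem{Pinelis} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability}, 22, 1994.

\end{thebibliography}
\end{document}
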